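\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\avg}{avg}

\title{Learning Gaussian Graphical Models in Polynomial Time\\
from a Glauber Trajectory of Length Linear in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the graph of a Gaussian graphical model with $n$ variables, maximum degree $d$ and minimum normalized edge strength $\alpha$ can be recovered in polynomial time from one Glauber trajectory of length $d\alpha^{-4}\log n\cdot\mathrm{polylog}(2/\alpha)$. The trajectory may start anywhere, and nothing is assumed about mixing or conditioning. This improves the polynomial-time bound $O(d^3\alpha^{-5}\log n)$ of Shen, Wu, Majid and Moitra in both parameters. For a stationary start, a second polynomial-time algorithm needs length $\widetilde O(\alpha^{-2}+d\alpha^{-1})$, which is optimal up to logarithms when $\alpha\le1/d$.

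The main algorithm rests on the fact that exchanging two consecutive updates rotates their pair of jumps. As a result, for every edge, either the order of the updates is detectable or the jumps are correlated beyond what the past predicts. Few non-edges have either property, and least squares removes those that do.
\end{abstract}

\section{Introduction}

Let $\Theta$ be a positive definite $n\times n$ matrix. The \emph{Gaussian graphical model} (GGM) with precision matrix $\Theta$ is the distribution $\mathcal N(0,\Theta^{-1})$. Its graph joins distinct vertices $i,j$ when $\Theta_{ij}\ne0$, so two variables are non-adjacent exactly when they are independent given the others. \emph{Structure learning} asks for this graph. We consider the setting in which one knows only a bound $d$ on the degrees and a lower bound $\alpha$ on the normalized edge strengths. These two numbers do not control the condition number of $\Theta$.

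Misra, Vuffray and Lokhov~\cite{MVL} solve this problem with $O(d\alpha^{-2}\log n)$ independent samples, by searching through all possible neighborhoods. Shen, Wu, Majid and Moitra~\cite{SWMM} showed that the search can be avoided when the data are a trajectory of Glauber dynamics. Their polynomial-time algorithm needs a trajectory of length $O(d^3\alpha^{-5}\log n)$, however slowly the chain mixes.

The power of $d$ comes from the way edges are tested. One waits for the update pattern $iiji$ in a window so short that no other neighbor of $i$ or $j$ is likely to move. Such a window has length $O(1/d)$, and a pattern of $k$ updates fits into one at rate $O(d^{1-k})$. Even the shorter pattern $iji$ therefore costs time of order $d^2$. This raises the following question.
\begin{quote}
\emph{Can a polynomial-time algorithm learn the graph, from an arbitrary start, with a trajectory whose length is linear in the degree?}
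\end{quote}
We prove that it can.

\subsection{Results}

We use the model of~\cite{SWMM} without change.

\begin{definition}[Sparse GGM]
Put $\theta_{ij}=\Theta_{ij}/\sqrt{\Theta_{ii}\Theta_{jj}}$. A GGM is \emph{$(\alpha,d)$-sparse} if its graph has maximum degree at most $d$ and $|\theta_{ij}|\ge\alpha$ on every edge.
\end{definition}

\begin{definition}[Glauber trajectory]
The state $X(0)\in\R^n$ is arbitrary. Each vertex has an independent Poisson clock of rate $1$. When the clock of $i$ rings, $X_i$ is replaced by
\[
-\sum_{j\ne i}\frac{\Theta_{ij}}{\Theta_{ii}}X_j+\frac{\xi}{\sqrt{\Theta_{ii}}},
\]
where the \emph{noise} $\xi$ is a fresh standard Gaussian. The change in $X_i$ is the \emph{jump} of this update. A trajectory of length $T$ is $(X(t))_{0\le t\le T}$; it contains about $nT$ updates.
\end{definition}

Throughout, $1\le d<n$ and $0<\alpha,\delta<1$ are given to the algorithm, and $c,C$ denote positive absolute constants. Running times count operations on real numbers and are polynomial in $n$ and $T$, with an absolute exponent.

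\begin{theorem}[Main Theorem (Structure learning)]\label{thm:main}
A polynomial-time algorithm recovers the graph of any $(\alpha,d)$-sparse GGM, with probability at least $1-\delta$, from a Glauber trajectory with arbitrary start and length
\[
T\ge C\,\frac{d}{\alpha^4}\,\log^4\Big(\frac2\alpha\Big)\log\Big(\frac{2n}{\alpha\delta}\Big).
\]
\end{theorem}

The hypotheses are those of \cite[Theorem~1.3]{SWMM}, and the length is smaller by a factor of $d^2/\alpha$, up to powers of $\log(2/\alpha)$. For fixed $\alpha$, it drops from $O(d^3\log(n/\delta))$ to $O(d\log(n/\delta))$. The guarantee for parameter learning improves as well.

\begin{theorem}[Parameter learning]\label{thm:param}
Let $0<\rho<1$. With an additional $Cd(\alpha\rho)^{-2}\log(2n/(\alpha\rho\delta))$ units of time, the algorithm outputs $\widehat\Theta$ such that, with probability at least $1-\delta$, $|\widehat\Theta_{ij}-\Theta_{ij}|\le\rho|\Theta_{ij}|$ for all $i,j$.
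\end{theorem}

The corresponding length in \cite[Theorem~1.4]{SWMM} is $O(d^3(\alpha\rho)^{-5}\log(n/\delta))$. Once the chain has mixed, a different algorithm has a much better dependence on $\alpha$.

\begin{theorem}[Structure learning with mixing]\label{thm:mix}
If $X(0)\sim\mathcal N(0,\Theta^{-1})$, a polynomial-time algorithm recovers the graph of any $(\alpha,d)$-sparse GGM, with probability at least $1-\delta$, from a trajectory of length
\[
T\ge C\Big(\frac1{\alpha^2}+\frac d\alpha\Big)\log^3\Big(\frac{2n}{\alpha\delta}\Big).
\]
\end{theorem}

Length $\Omega(\alpha^{-2}\log n)$ is necessary even from a stationary start \cite[Theorem~7.3]{SWMM}. Theorem~\ref{thm:mix} is thus optimal up to logarithms whenever $\alpha\le1/d$. For another start, one can wait until the chain is within total variation distance $\delta$ of stationarity, which adds $\delta$ to the failure probability. This wait is paid once. In \cite[Theorem~1.5]{SWMM}, a mixing time is multiplied by $\alpha^{-2}\log(n/\delta)$, and there is a further term $d^2\alpha^{-4}\log(n/\delta)$.

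\begin{remark}[What remains open]
Theorem~\ref{thm:main} does not reach the $\alpha^{-2}$ dependence of the lower bound, and we do not prove that efficient algorithms need a length linear in $d$. We have made no attempt to obtain practical constants.
\end{remark}

\subsection{Related work}

\paragraph{GGMs from Glauber dynamics.}
Tirukkonda, Rayas and Dasarathy~\cite{TRD} introduced the problem, under additional regularity assumptions. The closest work to ours is~\cite{SWMM}, whose normalization step we reuse. Later, Tirukkonda and Dasarathy~\cite{TD} obtained the optimal dependence on $\alpha$ without mixing. Their two algorithms enumerate vertex sets of size $d$, so they do not run in polynomial time when $d$ grows. Up to logarithms, Theorem~\ref{thm:main} uses a shorter trajectory than both when $d>\alpha^{-2}$. For weaker edges their bounds can be smaller. Table~\ref{tab} summarizes the comparison.

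\begin{table}[ht]
\centering\small
\begin{tabular}{llcl}
\toprule
Result & Length, up to logarithms & Polynomial time & Start\\
\midrule
\cite{SWMM}, Theorem 1.3 & $d^3/\alpha^5$ & yes & arbitrary\\
\cite{TD}, update patterns & $d^4/\alpha^2$ & no & arbitrary\\
\cite{TD}, regression & $d^2/\alpha^2$ & no & arbitrary$^*$\\
Theorem~\ref{thm:main} & $d/\alpha^4$ & yes & arbitrary\\
Theorem~\ref{thm:mix} & $1/\alpha^2+d/\alpha$ & yes & stationary\\
\bottomrule
\end{tabular}
\caption{Structure learning from one trajectory. $^*$Here the logarithms depend on the start and on the conditioning of $\Theta$.}\label{tab}
\end{table}

\paragraph{Discrete models.}
Short-window edge tests go back to Bresler, Gamarnik and Shah~\cite{BGS}. Gaitonde, Moitra and Mossel~\cite{GMM} learn Ising models by comparing short sequences of flips made at two sites in different orders. Our comparison of orders is in the same spirit, although it uses only two updates.

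\paragraph{Borrowed tools.}
We remove contamination by Richardson extrapolation. A similar combination of locality and polynomial interpolation is used in Hamiltonian learning~\cite{SF}. Our predictors use the capped multiplicative weights of Warmuth and Kuzmin~\cite{WK}, and the principle that many correlations yield a good predictor is familiar from correlation rounding~\cite{BRS}. Regression at the update times of a vertex is used in~\cite{TD}; we analyze it by the small-ball method of Simchowitz et al.~\cite{SMTJR}. Theorem~\ref{thm:mix} uses the forward--backward martingales of Lyons and Zheng~\cite{LZ} and Newton's step for matrix inversion, which Jankov\'a and van de Geer~\cite{JvdG} use to debias precision matrices.

\section{Technical Overview}

The algorithm first finds, for every vertex, a set of $O(d/\alpha^2)$ vertices containing its neighborhood. Least squares on these sets then gives the graph. The difficulty is the first step. From an arbitrary start the jumps may be enormous and may change scale quickly, so this step uses only bounded, scale-invariant statistics.

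\paragraph{The patterns $ij$ and $ji$.}
Updates of $i$ and $j$ fall within time $1/d$ of each other at rate about $1/d$, which we can afford. If the vertices are non-adjacent, the updates commute. If they are adjacent, exchanging the order applies a linear map to the pair of jumps. In suitable coordinates this map is a rotation by an angle close to $\theta_{ij}$.

\paragraph{When the order is invisible.}
Comparing the two orders does not find every edge, because the law of the jumps may be invariant under the rotation. This happens at stationarity. However, the two coordinate axes are not perpendicular in the geometry of the rotation. An invariant law therefore forces suitable bounded functions of the two jumps to have correlation of order $|\theta_{ij}|$.

\paragraph{Spurious correlations.}
Correlation alone is not enough either, since a slow drift can correlate $i$ with every other vertex. But if many vertices are correlated with $i$, their latest jumps predict the next jump of $i$. We learn such predictions online. Only $O(d/\alpha^2)$ vertices can have a correlation with $i$ that noticeably exceeds what the predictions explain. We also let the comparison of orders depend on the predictions. An edge that escapes this comparison must then have such an excess correlation.

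\paragraph{Hidden updates.}
A full turn of the rotation takes $O(1/\alpha)$ steps, and the signal has size $\alpha$. We therefore compare the orders to accuracy about $\alpha^2$, which takes about $\alpha^{-4}\log n$ occurrences of the pair. Updates of unknown neighbors bias the comparison. Their effect is analytic in the elapsed time, so extrapolation to time zero removes it at a polylogarithmic cost.

\paragraph{Learning with mixing.}
Suppose the chain is stationary and $\Theta$ has unit diagonal. The sum of past jumps, discounted at rate $\lambda$, then has covariance $(\Theta+\lambda I)^{-1}$. Given an estimate of $\Theta$ with entrywise error $\gamma$, one Newton step with $\lambda\asymp1+d\gamma$ halves the error. It needs length $\widetilde O(\lambda/\gamma^2)$.

\section{Preliminaries}

We write $N(i)$ for the neighborhood of $i$, $N[i]=N(i)\cup\{i\}$, and $e_i$ for a standard basis vector. For a matrix $A$, $A_i$ is its $i$th column. Let $L=\log(2n/(\alpha\delta))$. By conditioning, we may take the start in Theorems~\ref{thm:main} and~\ref{thm:param} to be deterministic.

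\subsection{Normalization}
Rescaling the coordinates of a Glauber trajectory gives a Glauber trajectory with the same values $\theta_{ij}$.

\begin{fact}[{\cite[Theorem~4.1]{SWMM}}]\label{fact:norm}
Let $0<\eps\le1/10$. From an initial segment of length $4000d\eps^{-3}\log(8n/\delta)$, one can compute in polynomial time a rescaling of the coordinates after which, with probability at least $1-\delta$, $|\sqrt{\Theta_{ii}}-1|\le\eps$ for all $i$.
\end{fact}

\subsection{Concentration}
We write $\avg_b$ for the average over $b=1,\dots,B$.

\begin{fact}[Freedman~\cite{Fre}]\label{fact:freedman}
Let $Y_b$ be adapted to a filtration $(\mathcal F_b)$, with $|Y_b|\le V$ and $\E[Y_b^2\mid\mathcal F_{b-1}]\le V$. For $0<t\le1$,
\[
\mathbb P\big[\,|\avg_b(Y_b-\E[Y_b\mid\mathcal F_{b-1}])|>t\,\big]\le2e^{-Bt^2/(6V)}.
\]
\end{fact}

\subsection{Least squares on a small set}
Fix a vertex $i$, a nonempty set $U$ with $N(i)\subseteq U\subseteq[n]\setminus\{i\}$, and an even integer $T$. For $1\le b\le T/2$, let $t_b$ be the last ring of $i$ in $(2b-1,2b]$, omitting $b$ if there is none. Regress $X_i(t_b)$ on $X_U(t_b)$. Let $\widehat\beta$ be the least-squares coefficients and $\widehat\sigma^2$ the mean squared residual.

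\begin{proposition}\label{prop:ols}
Suppose $\Theta$ has unit diagonal. Let $q=|U|$ and $\ell=q\log(qT)+\log(1/\delta)$, and assume $T\ge C\ell$. From any start, with probability at least $1-\delta$,
\[
\max_{j\in U}|\widehat\beta_j+\Theta_{ij}|+|\widehat\sigma^2-1|\le C\sqrt{\ell/T}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:ols}. Least squares commutes with rescaling, so the unit diagonal is only a choice of units.

\section{Exchanging Two Updates}

In this section we fix distinct vertices $i,j$. We compute the effect of exchanging their updates, show how to measure it, and describe what follows when it is invisible.

\subsection{Properties of the statistic}
For a state $X$ and independent standard Gaussians $\xi_l$, let
\[
J_l=-(\Theta X)_l/\Theta_{ll}+\xi_l/\sqrt{\Theta_{ll}}.
\]
This is the jump that $l$ would make from $X$. Its law depends only on $X_{N[l]}$. We write $\E_\xi$ for expectation over these auxiliary Gaussians alone.

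Let $\beta_{ij}=\Theta_{ij}/\Theta_{ii}$, and always list the jump of $i$ first. Updating $i$ and then $j$ gives the pair of jumps $Z=(J_i,\;J_j-\beta_{ji}J_i)$. The opposite order gives
\begin{equation}\label{eq:swap}
(J_i-\beta_{ij}J_j,\;J_j)=SZ,\qquad
S=\begin{pmatrix}1-\theta_{ij}^2&-\beta_{ij}\\ \beta_{ji}&1\end{pmatrix}.
\end{equation}
For a bounded measurable $F:\R^2\to\R$, define
\[
D_F(X)=\E_\xi[F(SZ)-F(Z)].
\]
If $i$ and $j$ are non-adjacent, then $S=I$ and $D_F=0$.

\subsection{Removing hidden updates}

\begin{lemma}\label{lem:extrap}
Let $\tau=1/(8(d+1))$, let $K\ge1$ be an integer, and let $|F|\le1$. There is an explicit statistic $Y_F$ of a window of length $\tau$ such that, if the window starts in state $X$,
\[
|\E Y_F-D_F(X)|\le4K^22^{-K},\qquad |Y_F|\le CK^4d^2,\qquad \E Y_F^2\le CK^4d^2.
\]
\end{lemma}

\begin{proof}
The Jacobi polynomials $p_a(s)=\sqrt{a+1}\,P_a^{(1,0)}(1-2s)$ are orthonormal for the density $2s$ on $[0,1]$, and $|p_a(s)|\le p_a(0)=(a+1)^{3/2}$ there~\cite{Sze}. Put $\omega(s)=\sum_{a<K}p_a(0)p_a(s)$. Then $|\omega|\le K^4$. If $s$ has density $2s$, then $\E\omega(s)^2\le K^4$, and $\E[\omega(s)f(s)]=f(0)$ for every polynomial $f$ of degree less than $K$.

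Let $\mathcal E$ be the event that $i$ and $j$ each ring exactly once in the window $(0,\tau]$, so that $\mathbb P[\mathcal E]=\tau^2e^{-2\tau}$. On $\mathcal E$, let $\Delta_i,\Delta_j$ be the two jumps and let $s\tau$ be the time of the later one. Let $\sigma=1$ if $j$ rings first and $\sigma=-1$ otherwise. Set
\[
Y_F=2\sigma\,\omega(s)F(\Delta_i,\Delta_j)\mathbf 1_{\mathcal E}/\mathbb P[\mathcal E].
\]
Given $\mathcal E$, the variable $s$ has density $2s$, the sign $\sigma$ is uniform, and the earlier ring is at $vs\tau$ with $v$ uniform on $[0,1]$. These three variables are independent. The last two bounds follow.

For the mean, condition on $\mathcal E$, $\sigma=-1$, $s$ and $v$. Let $\Pi_l$ be the Markov operator that updates $l$, and let $\mathcal L=\sum_{l\ne i,j}(\Pi_l-I)$. These act on the first argument of functions $G(X,x)$, where $x$ stores the jump of $i$. Define $G_0(X,x)=\E_\xi F(x,J_j)$ and $(\mathcal JG)(X)=\E_\xi G(X+J_ie_i,J_i)$. The conditional mean of $F(\Delta_i,\Delta_j)$ is
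\[
f(s)=\big(e^{vs\tau\mathcal L}\,\mathcal J\,e^{(1-v)s\tau\mathcal L}G_0\big)(X),\qquad\text{and}\qquad f(0)=\E_\xi F(Z).
\]

If $G$ depends on $k$ coordinates of the state, then $\mathcal LG$ is a sum of at most $2k$ functions. Each is bounded by $\|G\|_\infty$ and depends on at most $k+d$ coordinates. The function $G_0$ depends on at most $d+1$ coordinates, and $\mathcal J$ adds at most $d+1$. So the $m$th application of $\mathcal L$ multiplies the number of terms by at most $2(m+1)(d+1)$. For $a+b=m$ this gives
\[
\|\mathcal L^a\mathcal J\mathcal L^bG_0\|_\infty\le(2(d+1))^m(m+1)!.
\]
By the binomial theorem, the coefficient of $s^m$ in $f$ is at most $(m+1)4^{-m}\le2^{-m}$ in absolute value. Hence $f$ is within $2^{1-K}$ of its Taylor polynomial of degree $K-1$ on $[0,1]$, and $|\E[\omega(s)f(s)]-f(0)|\le K^22^{1-K}$. For $\sigma=1$ the same argument applies, with $f(0)=\E_\xi F(SZ)$. Subtracting and averaging over $v$ proves the first bound.
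\end{proof}

\subsection{Averages along a rotation}
For $0<|\vartheta|\le1$, let
\[
S_\vartheta=\begin{pmatrix}1-\vartheta^2&-\vartheta\\ \vartheta&1\end{pmatrix},\qquad
|(x,y)|_\vartheta^2=x^2+y^2+\vartheta xy.
\]
The matrix $S_\vartheta$ preserves this norm. It equals $S$ when $\Theta$ has unit diagonal and $\vartheta=\theta_{ij}$.

We use two \emph{features}, each an odd map $\Phi$ from $\R$ to the unit ball of a Hilbert space. We write $\Psi(x,y)=\ip{\Phi(x)}{\Phi(y)}$. The \emph{sign feature} is $\Phi(x)=\sgn x$. The \emph{smooth feature} sends $x$ to the function $s\mapsto\sqrt2\,xe^{-sx^2}$ in $L^2(0,\infty)$. It satisfies, for $x\neq0$,
\begin{equation}\label{eq:smooth}
\Psi(x,y)=\frac{2xy}{x^2+y^2},\qquad \|\Phi(x)-\Phi(y)\|\le\sqrt2\,\frac{|x-y|}{|x|}.
\end{equation}
Our algorithm uses the features only through $\Psi$. For vectors $g,g'$ in the unit ball, define
\begin{equation}\label{eq:H}
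H(x,y)=2\sgn(\vartheta)\Psi(x,y)+\big(2\ip g{\Phi(x)}-\|g\|^2\big)+\big(2\ip{g'}{\Phi(y)}-\|g'\|^2\big).
\end{equation}
The two terms in parentheses measure how well $g$ and $g'$ predict $\Phi(x)$ and $\Phi(y)$. The next lemma says that, along an approximate orbit of $S_\vartheta$, the correlation term outweighs both.

\begin{lemma}\label{lem:rotation}
There are absolute constants $c_0,C_0>0$ with the following property. For every $0<|\vartheta|\le1$, there are a feature $\Phi$ and an integer $1\le M\le C_0/|\vartheta|$ such that
\[
\frac1M\sum_{k=0}^{M-1}H(z_k)\le-c_0|\vartheta|
\]
for all $g,g'$, all $z\ne0$, and all points $z_k$ with $|z_k-S_\vartheta^kz|_\vartheta\le c_0|\vartheta|\,|z|_\vartheta$.
\end{lemma}

\begin{proof}
Changing the signs of $y$ and $g'$ reduces to the case $\vartheta>0$. Write $z_k=(x_k,y_k)$, and let $\bar\Psi,\bar\Phi_x,\bar\Phi_y$ be the averages of $\Psi(z_k),\Phi(x_k),\Phi(y_k)$. Since $2\ip ga-\|g\|^2\le\|a\|^2$, the average of $H$ is at most
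\begin{equation}\label{eq:target}
2\bar\Psi+\|\bar\Phi_x\|^2+\|\bar\Phi_y\|^2.
\end{equation}
This quantity does not change when all the $z_k$ are scaled by the same factor.

Write $\vartheta=2\sin(\varphi/2)$ with $0<\varphi\le\pi/3$, and put $z(\phi)=(\cos\phi,\sin(\phi-\varphi/2))$. The addition formulas give
\[
S_\vartheta z(\phi)=z(\phi+\varphi),\qquad |z(\phi)|_\vartheta=\cos(\varphi/2).
\]
After scaling, we may assume $z=z(\phi)$. Then $z_k=(1+O(c_0\varphi))\,z(\phi_k)$, where $\phi_k=\phi+k\varphi+O(c_0\varphi)$. Let $\kappa=\pi/\varphi\ge3$, let $m\ge3$ be an integer nearest to $\kappa$, and let $\nu=|\kappa-m|$. We choose a small absolute constant $\eta$, and then take $c_0$ small compared with $\eta$.

\smallskip\noindent\emph{Case 1: $\nu\le\eta$.} Use the smooth feature and $M=2m$. Here $\phi_k=\phi+k\pi/m+O(\eta/m)$. Put $t=\tan(\varphi/4)$ and $\psi=2\phi-\varphi/2-\pi/2$. Then
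\[
\Psi(z(\phi))=\frac{\cos\psi-\sin(\varphi/2)}{1-\sin(\varphi/2)\cos\psi}
=\operatorname{Re}\frac{e^{\mathrm i\psi}-t}{1-te^{\mathrm i\psi}}
=-t+(1-t^2)\sum_{a\ge1}t^{a-1}\cos a\psi.
\]
This function of $\phi$ is $O(1)$-Lipschitz. Averaging it over the angles $\phi+k\pi/m$ removes every term in which $m$ does not divide $a$. The remaining terms of the series contribute at most $t^{m-1}\le t^2$. Since $\pi/(4\kappa)\le t<0.27$,
\[
\bar\Psi\le-t(1-t)+O(\eta/m)\le-0.57/\kappa+O(\eta/m)\le-1/(2m).
\]

To bound $\bar\Phi_x$, pair each $k<m$ with $k+m$, and note that $|x_k+x_{k+m}|=O(\eta/m)$. Sort the indices $k<m$ by $|\cos(\phi+k\pi/m)|$. For $a\ge2$, the $a$th index has $|x_k|\ge(a-1)/(2m)$, so \eqref{eq:smooth} gives $\|\Phi(x_k)+\Phi(x_{k+m})\|=O(\eta/a)$. The first pair contributes at most $2$. Therefore
\[
\|\bar\Phi_x\|^2\le\frac{(1+O(\eta\log m))^2}{m^2}\le\frac{(3^{-1/2}+O(\eta))^2}m\le\frac{0.4}m.
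\]
The same bound holds for $\bar\Phi_y$. Thus \eqref{eq:target} is at most $-0.2/m$.

\smallskip\noindent\emph{Case 2: $\nu>\eta$.} Use the sign feature and $M=\lceil2A\kappa\rceil$, where $A$ is a large integer depending only on $\eta$. Measure angles in units of $\varphi$. The $\phi_k$ then lie within $\eta/8$ of consecutive points of a translate of $\mathbb Z$.

Let $f$ equal $+1$ and $-1$ on alternating open intervals of lengths $\ell_+$ and $\ell_-$, and $0$ at their endpoints. Suppose that its period $P=\ell_++\ell_-$ is $\kappa$ or $2\kappa$, and that both lengths are at distance at least $\eta/2$ from the integers. Away from the ends of the orbit, an interval of length $\ell_\pm$ has at least $\lfloor\ell_\pm\rfloor$ of the points in its interior and at most $\lceil\ell_\pm\rceil$ in its closure. The orbit spans a whole number of periods up to length $O(1)$, and any piece of an interval at an end contains its length plus $O(1)$ points. Counting the points with $f\ge0$, and separately those with $f=-1$, gives
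\[
\frac1M\sum_kf(\phi_k)\le\frac{\min\{2\lceil\ell_+\rceil-P,\;P-2\lfloor\ell_-\rfloor\}}P+O(1/M).
\]
For $f=\pm\sgn x$ and $f=\pm\sgn y$ we have $\ell_\pm=\kappa$. Hence $|\bar\Phi_x|,|\bar\Phi_y|\le\nu/\kappa+O(1/M)$. For $f=\sgn(xy)$ we have $\ell_\pm=(\kappa\mp1)/2$ and $\lceil\ell_+\rceil=\lfloor\ell_-\rfloor$. Hence $\bar\Psi\le-\nu/\kappa+O(1/M)$. As $\nu/\kappa\le1/6$, the quantity \eqref{eq:target} is at most $-\frac53\nu/\kappa+O(1/(A\kappa))\le-\eta/\kappa$.

Both $m$ and $\kappa$ are within constant factors of $1/\vartheta$, so the lemma follows.
\end{proof}

\section{Main Algorithm}

The main step toward Theorem~\ref{thm:main} is the following.

\begin{theorem}[Screening]\label{thm:screen}
From a trajectory with arbitrary start and length $O(d\alpha^{-4}\log^4(2/\alpha)L)$, one can compute in polynomial time sets $U_i\subseteq[n]\setminus\{i\}$ such that, with probability at least $1-\delta/2$, every $U_i$ contains $N(i)$ and has size $O(d/\alpha^2)$.
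\end{theorem}

Section~\ref{ss:alg} defines the sets, Section~\ref{ss:props} shows that the statistics are accurate, and Section~\ref{ss:edges} completes the proofs of Theorems~\ref{thm:screen}, \ref{thm:main} and~\ref{thm:param}.

\subsection{Constructing the candidate sets}\label{ss:alg}
Let $\eps=c_*\alpha$ for a sufficiently small absolute constant $c_*$. The constants in terms written $O(\eps)$ will not depend on $c_*$. With $\tau$ as in Lemma~\ref{lem:extrap}, set
\[
h=\eps\tau,\quad p=1-e^{-h},\quad r=\lceil d/\eps^2\rceil,\quad
K=\lceil C\log(1/\eps)\rceil,\quad B=\lceil CK^4d^2L/\eps^4\rceil.
\]
If $n\le r$, output $U_i=[n]\setminus\{i\}$. Otherwise, normalize by Fact~\ref{fact:norm} with failure probability $\delta/4$. We condition on the segment used for this, and assume that the normalization succeeded.

Next, observe $B$ consecutive blocks. Block $b$ consists of a \emph{prediction window} $(s_b,t_b]$ of length $h$, followed by a \emph{test window} of length $\tau$. Steps 1 to 3 are carried out for both features; we omit the feature from the notation.

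\paragraph{Step 1: correlations.}
If $l$ rings in the prediction window of block $b$, let $u_l^b=\Phi(\Delta_l)/p$, where $\Delta_l$ is its first jump there. Otherwise let $u_l^b=0$. Put $\widehat G^b_{ll'}=\ip{u_l^b}{u_{l'}^b}$ for $l\ne l'$, put $\widehat G^b_{ll}=0$, and let $\widehat G=\avg_b\widehat G^b$.

\paragraph{Step 2: predictions.}
For each $i$, maintain a vector $v^b=(v^b_{l,\pm})_{l\in[n]}$ in
\[
\mathcal V=\Big\{v\in[0,1/r]^{2n}:\textstyle\sum_{l,\pm}v_{l,\pm}=1\Big\},
\]
starting from the uniform vector. Let $w^b_l=v^b_{l,+}-v^b_{l,-}$ and $\gamma^b=\widehat G^b(e_i-w^b)$. To obtain $v^{b+1}$, multiply $v^b_{l,\pm}$ by $\exp(\pm\eps p^2\gamma^b_l)$, normalize, and project onto $\mathcal V$ in relative entropy. The projection can be computed by sorting~\cite{WK}. The \emph{prediction} $g_i^b$ is the projection of $\sum_lw_l^bu_l^b$ onto the unit ball, and the \emph{score} of $i$ is
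\[
a_i=\avg_b\,(w^b)^\top\widehat G^b(2e_i-w^b).
\]

\paragraph{Step 3: comparing orders.}
Consider each pair $i<j$ and each $\vartheta\in\eps^2\mathbb Z$ with $\alpha/2\le|\vartheta|\le1$. Let $H^b$ be the function \eqref{eq:H} with $g=g_i^b$ and $g'=g_j^b$. Put $\zeta=20\eps|\vartheta|$ and $\rho_k=(1+\zeta)^k-1$. For integers $0\le k\le C_0/|\vartheta|$, define
\[
H_k^b(z)=\sup\big\{H^b(z'):|z'-S_\vartheta^kz|_\vartheta\le\rho_k|z|_\vartheta\big\}.
\]
Note that $H_0^b=H^b$, and that $\rho_k\le40C_0\eps\le c_0|\vartheta|$ for small $c_*$. A \emph{test} is one of the sequences
\[
F_b=H_k^b,\qquad F_b=\Psi,\qquad\text{or}\qquad F_b(x,y)=\ip{g_j^b}{\Phi(y)}.
\]
In each case $|F_b|\le8$, and $F_b$ is known at time $t_b$. Compute $Y_{F_b}$ on the test window of block $b$, by the formula in Lemma~\ref{lem:extrap}. Call the pair \emph{flagged} if $|\avg_bY_{F_b}|>\eps^2$ for some test.

\paragraph{Step 4: output.}
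Put $j\ne i$ in $U_i$ if the pair is flagged, or if, for one of the two features,
\begin{equation}\label{eq:rule}
2|\widehat G_{ij}|\ge a_i+a_j+c_0\alpha/4.
\end{equation}

\paragraph{Running time.}
Only the suprema in Step 3 need comment. For the sign feature, it is enough to check which quadrants and axes meet an ellipse. For the smooth feature, fix a tolerance $\mu$. By \eqref{eq:smooth}, $H^b$ is $O(1)$-Lipschitz in $(\log|x|,\log|y|)$ on each quadrant. It is also a constant plus a combination of $\Psi(x,y)$, $\Psi(\Delta_l,x)$ and $\Psi(\Delta_l,y)$, with total weight $O(1/p)$. On the ellipse, the kernel values involving $x$ are $O(\mu)$ unless $|x|$ is within a factor $1/\mu$ of $|z|_\vartheta$ or of some $|\Delta_l|$. The same holds for $y$. So there is a grid of $O(n\mu^{-1}\log(1/\mu))$ lines in each direction such that, within the ellipse, $H^b$ varies by $O(\mu/p)$ on each cell. An inverse-polynomial $\mu$ computes every test statistic to within $\eps^2/2$.

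\subsection{Accuracy of the statistics}\label{ss:props}
Let $m_l(X)=\E_\xi\Phi(J_l)$. Define the positive semidefinite matrices
\[
G^b_{ll'}=\ip{m_l(X(s_b))}{m_{l'}(X(s_b))},\qquad \bar G=\avg_bG^b.
\]
For a given pair $i,j$, let $Z_b$ be the random vector $Z$ at the state $X(t_b)$.

\begin{lemma}\label{lem:stats}
With probability at least $1-\delta/4$, the following hold for both features and all $i\ne j$.
\begin{enumerate}
\item[(a)] If $i,j$ are non-adjacent, then $\widehat G_{ij}=\bar G_{ij}+O(\eps)$.
\item[(b)] $\widehat G_{ij}=\frac12\avg_b\E_\xi[\Psi(Z_b)+\Psi(SZ_b)]+O(\eps)$.
\item[(c)] If $w$ has exactly $r$ nonzero entries, each $\pm1/r$, then $w^\top\bar G(2e_i-w)\le a_i+O(\eps)$.
\item[(d)] $\avg_b\big[2\ip{g_i^b}{m_i(X(t_b))}-\|g_i^b\|^2\big]\ge a_i-O(\eps)$.
\item[(e)] The computed statistic of every test is within $\eps^2$ of $\avg_bD_{F_b}(X(t_b))$.
\end{enumerate}
\end{lemma}

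\begin{proof}
Let $\E_b$ denote expectation given the trajectory up to $s_b$. Call a sequence $Y_b$ \emph{tame} if $Y_b$ is known at time $t_b$, $|Y_b|=O(p^{-2})$ and $\E_b|Y_b|=O(1)$. We have $p\asymp\eps/d$, so $Bp^2\eps^2$ exceeds a large multiple of $L$. By Fact~\ref{fact:freedman},
\[
|\avg_b(Y_b-\E_bY_b)|\le\eps
\]
holds for all of the $O(n^2)$ tame sequences used below, with probability at least $1-\delta/8$. Bounded sequences are tame. Since the clocks are independent, $|\widehat G^b_{ll'}|\le p^{-2}$ and $\E_b|\widehat G^b_{ll'}|\le1$. So the entries of $\widehat G^b$ are tame, as are the quantities
\[
\gamma_l^b,\qquad \ip{w^b}{\gamma^b},\qquad \sum_{l,\pm}v^b_{l,\pm}|\gamma_l^b|,\qquad (w^b)^\top\widehat G^b(2e_i-w^b).
\]

\emph{Parts (a) and (b).} Condition on both $i$ and $j$ ringing in the prediction window. Except with probability $O(dh)=O(\eps)$, there are exactly two rings in $N[i]\cup N[j]$. On this event their order is uniform, and the jumps have the law of $Z$ or $SZ$ at the state $X(s_b)$. For a non-edge the two jumps are independent, so $\E_b\widehat G^b_{ij}=G^b_{ij}+O(\eps)$. This gives (a). Without the conditioning, $X(s_b)$ and $X(t_b)$ agree on $N[i]\cup N[j]$ except with probability $O(\eps)$. Hence $\E_b\widehat G^b_{ij}=\frac12\E_b\E_\xi[\Psi(Z_b)+\Psi(SZ_b)]+O(\eps)$, which gives (b).

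\emph{Part (c).} In each column of $\E_b\widehat G^b-G^b$, all but $d+1$ entries are $O(\eps)$, and the others are at most $2$ in absolute value. Since $(d+1)/r=O(\eps)$,
\begin{equation}\label{eq:bias}
w^\top(\E_b\widehat G^b-G^b)y=O(\eps)\quad\text{whenever }\|w\|_1\le1,\ \|w\|_\infty\le1/r,\ \|y\|_1\le3.
\end{equation}
Let $\Gamma_b(w)=w^\top G^b(2e_i-w)$, a concave function of $w$. By \eqref{eq:bias} and tameness,
\begin{equation}\label{eq:score}
a_i=\avg_b\Gamma_b(w^b)+O(\eps).
\end{equation}
A vector $w$ as in (c) has the form $w_l=v_{l,+}-v_{l,-}$ for some $v\in\mathcal V$. Put $\eta=\eps p^2$, so that $\eta|\gamma_l^b|\le2\eps$. Projection onto $\mathcal V$ does not increase $\mathrm{KL}(v\|\cdot)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\mathrm{KL}(v\|v^{b+1})-\mathrm{KL}(v\|v^b)\le\eta\ip{w^b-w}{\gamma^b}+2\eps\eta\sum_{l,\pm}v^b_{l,\pm}|\gamma^b_l|.
\]
Summing over $b$ gives $\avg_b\ip{w-w^b}{\gamma^b}\le\log(2n)/(\eta B)+O(\eps)=O(\eps)$. By concavity, \eqref{eq:bias} and tameness,
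\begin{align*}
\avg_b[\Gamma_b(w)-\Gamma_b(w^b)]&\le2\avg_b\,(w-w^b)^\top G^b(e_i-w^b)\\
&=2\avg_b\ip{w-w^b}{\gamma^b}+O(\eps)\le O(\eps).
\end{align*}
This holds for all such $w$ at once, because concentration is needed only for the coordinates $\gamma_l^b$ and for $\ip{w^b}{\gamma^b}$. Together with \eqref{eq:score}, it proves (c).

\emph{Part (d).} Let $\tilde g=\sum_lw_l^bu_l^b$ and $m=m_i(X(t_b))$. Suppose $l\notin N[i]$, and condition on $l$ ringing in the prediction window. Except with probability $O(\eps)$, this is the only ring in $N[l]\cup N[i]$. So $\E_b\ip{u_l^b}m=G^b_{li}+O(\eps)$. The vertices of $N[i]$ have total weight $O(\eps)$, and $\E_b\|u_l^b\|\le1$. Moreover,
\[
\|\tilde g\|^2=(w^b)^\top\widehat G^bw^b+\sum_l(w_l^b)^2\|u_l^b\|^2,
\]
and the last sum has conditional mean at most $1/(rp)=O(\eps)$. With \eqref{eq:bias}, these facts give $\E_b[2\ip{\tilde g}m-\|\tilde g\|^2]=\Gamma_b(w^b)+O(\eps)$. The expression in brackets equals $\|m\|^2-\|\tilde g-m\|^2$, and $\|m\|\le1$. Projecting $\tilde g$ onto the unit ball can therefore only increase it, and makes it bounded. Now (d) follows from tameness and \eqref{eq:score}.

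\emph{Part (e).} Given the trajectory up to $t_b$, Lemma~\ref{lem:extrap} applied to $F_b/8$ shows that $Y_{F_b}$ has bias at most $32K^22^{-K}\le\eps^2/4$. Apply Fact~\ref{fact:freedman} with $V=O(K^4d^2)$ and $t=\eps^2/4$. There are $O(n^2\eps^{-3})$ tests, so the total failure probability is at most $\delta/8$. The numerical error adds at most $\eps^2/2$.
\end{proof}

\subsection{Edge detection}\label{ss:edges}
The next two lemmas hold on the event of Lemma~\ref{lem:stats}.

\begin{lemma}\label{lem:few}
Every $U_i$ has size at most $d+2r$.
\end{lemma}
\begin{proof}
By (e), no non-edge is flagged. Suppose that, for one feature, a set $I$ of $r$ non-neighbors of $i$ satisfies \eqref{eq:rule}. Choose signs $\sigma_j$ with $\sigma_j\widehat G_{ij}=|\widehat G_{ij}|$, and let $w=\frac1r\sum_{j\in I}\sigma_je_j$. Apply (c) to each vertex $j\in I$ with the vector $\sigma_jw$, and average over $j$. Apply it also to $i$ with the vector $w$. The two resulting inequalities are
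\[
w^\top\bar Gw\le\frac1r\sum_{j\in I}a_j+O(\eps),\qquad
2(\bar Gw)_i-w^\top\bar Gw\le a_i+O(\eps).
\]
Adding them and using (a) gives
\[
\frac1r\sum_{j\in I}\big(2|\widehat G_{ij}|-a_i-a_j\big)\le O(\eps).
\]
For small $c_*$, this contradicts \eqref{eq:rule}. So each feature contributes fewer than $r$ non-neighbors.
\end{proof}

\begin{lemma}\label{lem:all}
Every $U_i$ contains $N(i)$.
\end{lemma}
\begin{proof}
Let $i<j$ be an edge that is not flagged. We show that it satisfies \eqref{eq:rule}, which is symmetric in $i$ and $j$. By (e), every test has
\begin{equation}\label{eq:silent}
\big|\avg_b\E_\xi[F_b(SZ_b)-F_b(Z_b)]\big|\le2\eps^2.
\end{equation}
Round $\theta_{ij}$ toward zero to a multiple $\vartheta$ of $\eps^2$, so that $|\vartheta|\ge\alpha/2$. Take the feature and the integer $M$ that Lemma~\ref{lem:rotation} gives for $\vartheta$.

By the normalization, $\beta_{ij}$ and $\beta_{ji}$ are within $3\eps|\theta_{ij}|$ of $\theta_{ij}$. So each entry of $S-S_\vartheta$ is at most $4\eps|\vartheta|$ in absolute value. Since $\frac12\|z\|^2\le|z|_\vartheta^2\le\frac32\|z\|^2$, it follows that $|(S-S_\vartheta)z|_\vartheta\le\zeta|z|_\vartheta$. Consequently, $|z'-S_\vartheta^kSz|_\vartheta\le\rho_k|Sz|_\vartheta$ implies
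\[
|z'-S_\vartheta^{k+1}z|_\vartheta\le(\rho_k(1+\zeta)+\zeta)|z|_\vartheta=\rho_{k+1}|z|_\vartheta.
\]
Thus $H_k^b(Sz)\le H_{k+1}^b(z)$, and \eqref{eq:silent} gives
\[
\avg_b\E_\xi H_k^b(Z_b)\le\avg_b\E_\xi H_{k+1}^b(Z_b)+2\eps^2.
\]
Lemma~\ref{lem:rotation} says that $\frac1M\sum_{k<M}H_k^b(z)\le-c_0|\vartheta|$ for every $z\ne0$. Iterating the last display and averaging over $k<M$, we obtain
\begin{equation}\label{eq:upper}
\avg_b\E_\xi H^b(Z_b)\le-c_0|\vartheta|+2M\eps^2\le-c_0\alpha/2+O(\eps).
\end{equation}

We now bound the left side from below, one term of \eqref{eq:H} at a time. By (b) and the test $\Psi$, the first term averages to at least $-2|\widehat G_{ij}|-O(\eps)$. The first coordinate of $Z_b$ is $J_i$, so by (d) the second term averages to at least $a_i-O(\eps)$. The second coordinate of $SZ_b$ is $J_j$, so by (d) and the test $\ip{g_j^b}{\Phi(y)}$ the third term averages to at least $a_j-O(\eps)$. Comparing with \eqref{eq:upper} gives $2|\widehat G_{ij}|\ge a_i+a_j+c_0\alpha/2-O(\eps)$. For small $c_*$, this implies \eqref{eq:rule}.
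\end{proof}

\paragraph{Putting the algorithm together.}

\begin{proof}[Proof of Theorem~\ref{thm:screen}]
Correctness follows from Fact~\ref{fact:norm} and Lemmas~\ref{lem:stats}, \ref{lem:few} and~\ref{lem:all}. The normalization uses length $O(dL/\alpha^3)$, and the blocks use length $B(h+\tau)=O(K^4dL/\alpha^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Compute the sets $U_i$, and add an arbitrary other vertex to any that is empty. Given the trajectory so far, these sets are fixed, and the rest of the trajectory is a Glauber trajectory from some state. Apply Proposition~\ref{prop:ols} to every $i$ on the same new segment, with failure probability $\delta/(4n)$. We have $q\le n$ and $q=O(d/\alpha^2)$, so length $O(dL/\alpha^4)$ makes all errors at most $\alpha/4$. The coefficients computed in our approximately normalized units differ from those in the proposition by factors $1\pm3\eps$. Keeping the coefficients of absolute value more than $\alpha/2$ therefore returns exactly $N(i)$. The total failure probability is at most $3\delta/4$.
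\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:param}]
On a further segment, regress each $i$ on $N(i)$, padded as above if it is empty. The stated length makes the error in Proposition~\ref{prop:ols} at most $\alpha\rho/10$ for all $i$, except with probability $\delta/4$. In the original units, output $\widehat\Theta_{ii}=1/\widehat\sigma^2$, output $\widehat\Theta_{ij}=-\widehat\beta_j/\widehat\sigma^2$ on edges, and output $0$ elsewhere. Relative errors do not depend on the units. With unit diagonal, they are at most $\rho$ because $|\Theta_{ij}|\ge\alpha$ on edges.
\end{proof}

\section{Learning With Mixing}

We now prove Theorem~\ref{thm:mix}. In this section only, let $L=\log(2nT/\delta)$. It is enough to treat $T\ge C(\alpha^{-2}+d\alpha^{-1})L^3$, since this holds for some $T$ of the order stated in the theorem. ``With high probability'' means with probability at least $1-e^{-C'L}$, where the absolute constant $C'$ is large enough for all our union bounds.

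Let $\Delta(s)=X(s)-X(s^-)\in\R^n$. Summing over the update times in $(0,T]$, define
\[
Q=\frac1{2T}\sum_s\Delta(s)\Delta(s)^\top,\qquad
\widehat\Sigma_\lambda=\frac1{2\lambda T}\sum_{s,t}e^{-\lambda|s-t|}\Delta(s)\Delta(t)^\top.
\]
The matrix $Q$ is diagonal. The algorithm starts from $A=0$. For $\gamma=1,\frac12,\frac14,\dots$, as long as $\gamma\ge\alpha$, it does the following.
\begin{enumerate}
\item Put $\lambda=\max\{1,100d\gamma\}$ and $\widehat P=A+(1+\lambda)Q^{-1}$.
\item Replace $A$ by $2\widehat P-\widehat P\widehat\Sigma_\lambda\widehat P$.
\item Set to zero the diagonal of $A$ and every entry with $|A_{ij}|\sqrt{Q_{ii}Q_{jj}}\le\gamma/4$.
\end{enumerate}
It outputs the support of $A$. The algorithm commutes with rescaling of the coordinates, so we assume in the analysis that $\Theta$ has unit diagonal.

\subsection{Properties of the statistic}
Fix one round. Let $P=\Theta+\lambda I$ and $\widehat\Sigma=\widehat\Sigma_\lambda$, and let $\mathcal A$ be the set of columns of $P$ and of $\lambda I$. By assumption, $T$ exceeds a large multiple of $\lambda L^3/\gamma^2$.

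\begin{lemma}\label{lem:filter}
Let $c_1=10^{-3}$. With high probability, $|Q_{ll}-1|\le c_1\gamma/\sqrt\lambda$ for all $l$, and
\[
|z^\top(P\widehat\Sigma-Q)a|\le c_1\gamma\qquad\text{for all }a\in\mathcal A,\ z\in P^{-1}\mathcal A.
\]
\end{lemma}

\begin{proof}
Let $R=\Theta X$, and define
\[
W^-(t)=\sum_{s<t}e^{-\lambda(t-s)}\Delta(s),\qquad
W^+(t)=\sum_{s>t}e^{-\lambda(s-t)}\Delta(s),\qquad
V(t)=\sum_se^{-\lambda|t-s|}\Delta(s).
\]
The process $X(t)+\int_0^tR$ is a martingale. Its coordinates are orthogonal, and coordinate $l$ has predictable variation $\int(1+R_l^2)\,dt$. Put
\[
N^-=\int_0^T(dX+R\,dt)(W^-)^\top,\qquad N^+=\int_0^T(dX-R\,dt)(W^+)^\top.
\]
Then $N^-$ is a martingale integral, and $N^+$ is the same functional of the time-reversed trajectory. By stationarity and reversibility, the reversed trajectory has the same law as the original one.

The function $V$ is continuous, and $V'=\lambda(W^+-W^-)$ between updates. Hence
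\[
2\lambda T\widehat\Sigma=\int dX\,V^\top=2TQ+N^-+N^++\frac1\lambda\int R\,(V')^\top dt.
\]
Integrating the last term by parts, with $dR=\Theta\,dX$, gives
\begin{equation}\label{eq:identity}
2T(P\widehat\Sigma-Q)=N^-+N^++\lambda^{-1}\big[RV^\top\big]_0^T.
\end{equation}

Each $z\in P^{-1}\mathcal A$ has $\|z\|_2\le1$ and $z^\top\Theta z\le1$. Given the clocks, $X(t)\sim\mathcal N(0,\Theta^{-1})$. So with high probability, all noises, jumps, and values of $R_l$ and $z^\top R$ are $O(\sqrt L)$, and every clock rings $O(L)$ times in each unit interval. On this event $|W_l^\pm|=O(L^{3/2})$, and summation by parts gives $|(\Theta W^\pm)_l|\le2\sup|R_l|$. Thus $|a^\top W^\pm|=O(\lambda L^{3/2})$ for all $a\in\mathcal A$. In particular, the boundary term in \eqref{eq:identity}, multiplied by $z^\top$ and $a$, is $O(L^2)$. In the martingale bounds below, we truncate the noises symmetrically and stop when one of the bounds on the past fails. This changes nothing on the event just described.

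The martingale $z^\top N^-a$ has jumps $O(\lambda L^2)$. Since $\int_0^\infty(a^\top W^-)^2dt=Ta^\top\widehat\Sigma a$, its predictable variation is $O(LT)\,a^\top\widehat\Sigma a$. Apply the exponential supermartingale of~\cite{Fre} with parameter $\mu=c_2\gamma/(\lambda L^2)$, where $c_2$ is a small constant. With high probability,
\[
|z^\top N^-a|=O\big(\mu LT\,a^\top\widehat\Sigma a+L/\mu\big).
\]
Time reversal leaves $\widehat\Sigma$ unchanged, so the same bound holds for $N^+$. When $T\ge c_2^{-2}\lambda L^3/\gamma^2$, \eqref{eq:identity} gives
\begin{equation}\label{eq:self}
|z^\top(P\widehat\Sigma-Q)a|=O(c_2\gamma)\big(1+a^\top\widehat\Sigma a/\lambda\big).
\end{equation}

A jump of $l$ at time $s$ equals $\xi-\xi'$. Here $\xi=R_l(s)$ is its noise, and $\xi'=R_l(s^-)$ is its noise in the reversed trajectory. Summing over the rings of $l$, each of $\sum\xi^2-T$, $\sum\xi'^2-T$ and $\sum\xi\xi'$ is a forward or reversed martingale with jumps $O(L)$ and predictable variation $O(LT)$. So with high probability $|Q_{ll}-1|=O(L/\sqrt T)$, which is the first claim.

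Finally, take $z=P^{-1}a$ in \eqref{eq:self}. One of $z$ and $a$ has a single nonzero entry, and so $z^\top Qa=O(\lambda)$. It follows that $a^\top\widehat\Sigma a=O(\lambda)$. Substituting this into \eqref{eq:self} proves the second claim.
\end{proof}

\subsection{Halving the error}

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Assume that Lemma~\ref{lem:filter} holds in every round. Its event does not involve $A$, so the rounds can share the trajectory. We show by induction that, at the start of round $\gamma$, the symmetric matrix $A$ is supported on edges and $|A_{ij}-\Theta_{ij}|\le\gamma$ for $i\ne j$. This holds for $\gamma=1$.

Let $E=\widehat P-P$. Its diagonal entries are at most $4c_1\gamma\sqrt\lambda$ in absolute value, so
\[
\|E_i\|_1\le\lambda,\qquad \|E_i\|_2^2\le d\gamma^2+16c_1^2\lambda\gamma^2\le\lambda\gamma/50.
\]
Fix $i\ne j$, and put $z=P^{-1}\widehat P_i=e_i+P^{-1}E_i$ and $a=\widehat P_j$. Each column of $\widehat P$ is a combination of vectors in $\mathcal A$ with total absolute weight at most $2$. By Lemma~\ref{lem:filter}, $(\widehat P\widehat\Sigma\widehat P)_{ij}=z^\top P\widehat\Sigma a$ is within $4c_1\gamma$ of $z^\top Qa$. Also,
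\[
\sum_l|z_la_l|\le|a_i|+\|P^{-1}E_i\|_2\|a\|_2\le2+\sqrt{\gamma/\lambda}\,(3\lambda+\sqrt d)\le6\sqrt\lambda.
\]
So $z^\top Qa$ is within $6c_1\gamma$ of
\[
z^\top a=P_{ij}+2E_{ij}+E_i^\top P^{-1}E_j,
\]
and the last term is at most $\gamma/50$ in absolute value. Therefore
\[
\big|(2\widehat P-\widehat P\widehat\Sigma\widehat P)_{ij}-\Theta_{ij}\big|\le\gamma/50+10c_1\gamma\le\gamma/20.
\]
Step 3 removes every non-edge, and removes an edge only if $|\Theta_{ij}|\le\gamma/2$. This completes the induction. After the last round the error is less than $\alpha$, so the support of $A$ is the edge set.
\end{proof}

\appendix
\section{Least Squares from an Arbitrary Start}\label{app:ols}

Here we prove Proposition~\ref{prop:ols}, so $\Theta$ has unit diagonal. We first show that one unit of time puts fresh noise into every direction, with constants that do not depend on $d$.

\begin{lemma}\label{lem:fresh}
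Fix $f\in\R^n$. Given the clocks, write $f^\top X(1)$ as a linear function of $X(0)$ plus $\sum_sa_s\xi_s$, where the sum is over the updates in $(0,1)$. With probability at least $1/3$ over the clocks, $\sum_sa_s^2\ge\|f\|_\infty^2/256$.
\end{lemma}

\begin{proof}
Assume $|f_j|=\|f\|_\infty=1$. Read the rings backward from time $1$; they again form independent Poisson processes. Start from $u=f$ and $v=e_j$. At a ring of $l$, put $a=u_l$ and $b=((I+\Theta)v)_l/2$, and update
\[
u\leftarrow u-a\Theta_l,\qquad v\leftarrow v-be_l.
\]
By the update rule, the numbers $a$ are exactly the coefficients $a_s$. The quantity $v^\top(I+\Theta)v$ starts at $2$ and drops by $2b^2$ at each ring. Hence $\sum b^2\le1$, and $\|v\|^2\le2$ throughout. The new $u$ has $u_l=0$, so $\ip uv$ changes by $-a(2b-v_l)$, where $v_l$ is the value before the update.

Let $A=\sum a^2$ and $V=\sum v_l^2$, summed over all the rings. By Cauchy--Schwarz, at every reversed time $t\in[0,1]$,
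\[
1\le\sqrt2\,\|u(t)\|+\sqrt A\,(2+\sqrt V).
\]
We have $\E V=\E\int_0^1\|v\|^2dt\le2$, so $\mathbb P[V>36]\le1/18$. On the event that $V\le36$ and $A<1/256$, the display forces $\|u(t)\|^2\ge1/8$ for all $t$. The variable
\[
\exp\Big(-16A+\int_0^1\sum_l\big(1-e^{-16u_l(t)^2}\big)\,dt\Big)
\]
is the final value of a martingale of mean $1$. On this event the integrand is at least $1-e^{-16\|u(t)\|^2}\ge1-e^{-2}$. So the event has probability at most $\exp(1/16-1+e^{-2})<1/2$. Altogether, $\mathbb P[A<1/256]\le1/2+1/18<2/3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ols}]
Given the clocks, write $X=\bar X+\tilde X$, where $\bar X$ is deterministic and $\tilde X$ is the trajectory started from $0$ with the same noises. A stationary trajectory equals $\tilde X$ plus an independent term, so $\operatorname{Var}((\Theta\tilde X)_l)\le1$ at all times. Each jump of $\tilde X$ therefore has variance at most $2$. Except with probability $qe^{-T/3}$, every vertex of $U$ rings at most $2T$ times. In that case $\tilde X_l(t)$ has standard deviation at most $3T$ for all $l\in U$ and $t\le T$.

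\emph{Good clocks.} For $f\in\R^U$, let $\sigma_b(f)$ be the standard deviation, given the clocks, of the contribution to $f^\top X_U(t_b)$ from the noises in $(t_b-1,t_b)$. Set it to $0$ if $b$ is omitted. This is a seminorm, it is at most $3qT\|f\|_\infty$ on the event above, and it depends only on the clocks in $(2b-2,2b]$. Since $t_b$ is a stopping time for the reversed clocks, Lemma~\ref{lem:fresh} gives
\[
\mathbb P\big[\sigma_b(f)\ge\|f\|_\infty/16\big]\ge(1-e^{-1})/3>1/5,
\]
independently over $b$. Apply a Chernoff bound at each point of a $1/(96qT)$-net of the $\ell_\infty$ unit sphere. The net has $e^{O(\ell)}$ points. Except with probability $e^{O(\ell)-cT}$, every $f$ then has at least $T/20$ indices $b$ with $\sigma_b(f)\ge\|f\|_\infty/32$. Fix clocks with these properties.

\emph{A net adapted to the start.} Let $\mathbf X=\bar{\mathbf X}+\tilde{\mathbf X}$ be the matrix with rows $X_U(t_b)$, and let $\xi$ be the vector of noises at the times $t_b$. Put $\Lambda=3qT^2$. Except with probability $e^{O(\ell)-cT}$, we have $\|\xi\|\le\Lambda$, and $\|\tilde{\mathbf X}f\|\le\Lambda\|f\|_\infty$ for all $f$. The deterministic norm $\|f\|_*=\|\bar{\mathbf X}f\|+\Lambda\|f\|_\infty$ then satisfies
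\begin{equation}\label{eq:star}
\|\mathbf Xf\|\le\|f\|_*\le\|\mathbf Xf\|+2\Lambda\|f\|_\infty.
\end{equation}
Its unit sphere has a $\Lambda^{-2}$-net, in the same norm, with at most $(3\Lambda^2)^q=e^{O(\ell)}$ points. We claim that, except with probability $\delta/2$, every point $f$ of this net satisfies
\begin{equation}\label{eq:two}
\|\mathbf Xf\|\ge c\sqrt T\,\|f\|_\infty,\qquad \ip\xi{\mathbf Xf}\le C\sqrt\ell\,\|\mathbf Xf\|.
\end{equation}
At each of the $T/20$ good indices for $f$, given the earlier rows, we have $|f^\top X_U(t_b)|\ge\|f\|_\infty/64$ with probability at least $1/2$. So the first inequality fails with probability at most $e^{-cT}$. Together with \eqref{eq:star}, it implies $\Lambda^{-1}\le\|\mathbf Xf\|\le1$. Each row of $\mathbf X$ is determined before its entry of $\xi$ is drawn, so $\exp(s\ip\xi{\mathbf Xf}-s^2\|\mathbf Xf\|^2/2)$ has mean $1$. By Markov's inequality and a union bound,
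\[
\ip\xi{\mathbf Xf}\le s\|\mathbf Xf\|^2/2+C\ell/s
\]
for all net points and all $s=2^k\sqrt\ell$ with integer $0\le k\le\log_2\Lambda$. Choosing $s$ within a factor $2$ of $\sqrt\ell/\|\mathbf Xf\|$ gives the second inequality.

Now let $\|f'\|_*=1$, and let $f$ be a nearest net point. Then
\[
\|\mathbf X(f'-f)\|\le\|\mathbf Xf\|/\Lambda,\qquad
\|f'-f\|_\infty\le\|\mathbf Xf\|/\Lambda^2,\qquad
|\ip\xi{\mathbf X(f'-f)}|\le\|\mathbf Xf\|.
\]
So \eqref{eq:two} extends, with other constants, to all of $\R^U$. In particular, $\mathbf X$ has full column rank.

\emph{Conclusion.} Since $N(i)\subseteq U$, the response vector is $-\mathbf X\Theta_{Ui}+\xi$. For $f=\widehat\beta+\Theta_{Ui}$, the normal equations give $\|\mathbf Xf\|^2=\ip\xi{\mathbf Xf}$. By \eqref{eq:two}, $\|\mathbf Xf\|\le C\sqrt\ell$ and $\|f\|_\infty\le C\sqrt{\ell/T}$. The residual sum of squares is $\|\xi\|^2-\|\mathbf Xf\|^2$, and there are at least $T/20$ rows. The bound on $\widehat\sigma^2$ follows from chi-squared concentration.
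\end{proof}

\end{document}
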